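\documentclass[fleqn,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{A short proof of the cooperation condition\\ for public goods games on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The condition for cooperation in public goods games (PGGs) on networks was obtained by Wang and Su through a rare-mutation limit and a general fixation criterion. Here, we give a short, self-contained proof by linear algebra. It yields the fixation probability of one uniformly placed cooperator, to first order in the selection strength, on every finite, connected, undirected and unweighted network. One argument covers pairwise comparison, death-birth and birth-death updating, with average or accumulated payoffs. The first-order term is a quadratic polynomial in the initial state, and the coalescence equations give its average over single-cooperator states by a substitution, so the polynomial is never computed. For pairwise comparison with average payoffs, we also prove that the critical synergy factor is positive and finite on every such network except the complete graph.
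\end{abstract}

\section*{Short title}
A short proof for PGGs on networks

\section*{Teaser}
One substitution gives the weak-selection condition for cooperation in public goods games on networks.

\section*{Introduction}
Population structure can protect cooperators from exploitation~\cite{nowak1992,ohtsuki2006}. For pairwise games under weak selection, the effect can be calculated exactly. Chen~\cite{chen2013} expanded fixation probabilities around the voter model, and Allen et al.~\cite{allen2017} evaluated this expansion on arbitrary connected networks by duality with coalescing random walks. Ref.~\cite{review2026} surveys the resulting theory.

In the public goods game (PGG), interactions take place in overlapping groups. After results for regular graphs~\cite{li2014,su2019}, Wang and Su~\cite{wangsu} found the critical synergy factor on general networks, for three update rules and two payoff conventions. They start from a criterion of Allen and McAvoy~\cite{allen2019}, which introduces mutation, conditions a stationary distribution on the presence of both strategies, and lets the mutation rate vanish. They then differentiate each update rule and derive recurrences for pair correlations.

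Mutation can be avoided. The shortest earlier route that we know specializes the general theory of McAvoy and Allen~\cite{mcavoy2021}, which extends ideas of Rousset~\cite{rousset2003} and Chen~\cite{chen2013}. On that route, the fixation probability is written as an infinite sum of expected increments. One differentiates this sum and the update rule, derives a recurrence for the resulting neutral sojourn times, and identifies them with coalescence times by uniqueness of the solution. All these derivations determine some statistic of the neutral process as an intermediate step.

Here, we prove the condition of Wang and Su without that step. We work with the fixation probability as a function of the initial state. Its first-order term is a quadratic polynomial, and the equations defining the coalescence times amount to a single identity for such polynomials, Eq.~(\ref{eq:key}). Applying this identity once finishes the proof. We use no earlier result on evolutionary dynamics. For pairwise comparison with average payoffs, we also determine the sign of the denominator of the critical synergy factor, which is needed to write the condition as $r>r^\star$.

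\section*{Results}

\subsection*{PGGs on a network}
We use the model of Ref.~\cite{wangsu}. Throughout, a network is a connected, undirected, unweighted graph without loops on $N\geq2$ nodes. It has adjacency matrix $(k_{ij})$, degrees $k_i=\sum_jk_{ij}$, and random-walk probabilities $p_{ij}=k_{ij}/k_i$ and $p^{(2)}_{ij}=\sum_lp_{il}p_{lj}$. A state is a vector $\x\in\{0,1\}^N$, where $x_i=1$ means that agent $i$ cooperates. We write $\zero$ for full defection, $\one$ for full cooperation, and $\one_m$ for the state whose only cooperator is $m$.

Agent $i$ and its neighbors form a group $\mathcal{G}_i$ of size $G_i=k_i+1$. Let $Q$ be the matrix that averages over groups, $(Q\x)_i=G_i^{-1}\sum_{l\in\mathcal{G}_i}x_l$. In every group, each cooperator pays $c>0$, and the total, multiplied by the synergy factor $r$, is shared equally. Agent $i$ thus earns $c(r(Q\x)_l-x_i)$ in the group of each $l\in\mathcal{G}_i$, and its payoff is
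\begin{equation}\label{eq:payoff}
f_i(\x)=c\,a_i\big(r(Q^2\x)_i-x_i\big),
\end{equation}
where $a_i=1$ for average payoffs and $a_i=G_i$ for accumulated payoffs. Its fitness is $F_i=\exp(\delta f_i)$, where $\delta\geq0$ is the selection strength.

Under pairwise comparison (PC), a random agent $j$ picks a random neighbor $i$ and copies it with probability $F_i/(F_i+F_j)$. Under death-birth (DB), a random agent copies a neighbor chosen in proportion to fitness. Under birth-death (BD), an agent chosen in proportion to fitness is copied by a random neighbor. In each case, the probability that $j$ copies $i$ in one step is $\kappa\,e_{ij}(\x)$, with $\kappa$ and $e_{ij}$ as in Table~\ref{tab}. A superscript $\circ$ denotes the value at $\delta=0$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lccc}
\toprule
 & PC & DB & BD\\
\midrule
$\kappa$ & $1/N$ & $2/N$ & $1/N$\\
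$e_{ij}$ & $\dfrac{p_{ji}F_i}{F_i+F_j}$ & $\dfrac{k_{ji}F_i}{2S_j}$ & $\dfrac{p_{ij}F_i}{\bar F}$\\
$e^\circ_{ij}$ & $p_{ji}/2$ & $p_{ji}/2$ & $p_{ij}$\\
\midrule
$v_i$ & $2k_i$ & $2k_i$ & $1/k_i$\\
$w_{ij}$ & $\dfrac{2k_{ij}}{F_i+F_j}$ & $\displaystyle\sum_l\frac{k_{il}k_{lj}}{S_l}$ & $\dfrac{k_{ij}}{k_ik_j\bar F}$\\
$w^\circ_{ij}$ & $k_ip_{ij}$ & $k_ip^{(2)}_{ij}$ & $\dfrac{k_{ij}}{k_ik_j}$\\
\bottomrule
\end{tabular}
\caption{\textbf{The three update rules.} The upper rows give the copying probabilities $\kappa e_{ij}$. The lower rows define node weights $v_i$ and symmetric pair weights $w_{ij}$. Here, $S_j=\sum_lk_{jl}F_l$ and $\bar F=N^{-1}\sum_lF_l$.}
\label{tab}
\end{table}

\subsection*{Conditions for cooperation}
Let $\rho_\delta(\x)$ be the probability of reaching $\one$ from $\x$. The fixation probability of a uniformly placed cooperator is $\rho_C=N^{-1}\sum_m\rho_\delta(\one_m)$. Cooperation is favored if $\rho_C>1/N$ for all sufficiently small $\delta>0$, and disfavored if $\rho_C<1/N$ for all such $\delta$. Error terms refer to $\delta\to0$ with the network, $r$ and $c$ fixed.

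The coalescence times $\tau_{ij}=\tau_{ji}$ are defined by $\tau_{ii}=0$ and
\begin{equation}\label{eq:tau}
\sum_le^\circ_{li}(\tau_{ij}-\tau_{lj})+\sum_le^\circ_{lj}(\tau_{ij}-\tau_{il})=1\qquad(i\neq j).
\end{equation}
For PC and DB, this reads $\tau_{ij}=1+\frac12\sum_l(p_{il}\tau_{lj}+p_{jl}\tau_{il})$, which is Eq.~(4) of Ref.~\cite{wangsu}. For BD, it is the system for the quantities called $\tilde\tau_{ij}$ there. Next, let
\begin{equation}\label{eq:upsilon}
\Upsilon_{ij}=\sum_m(Q^2)_{im}(\tau_{jm}-\tau_{im})
=\frac1{G_i}\sum_{l\in\mathcal{G}_i}\frac1{G_l}\sum_{m\in\mathcal{G}_l}(\tau_{jm}-\tau_{im}).
\end{equation}
Separating the terms $l=i$ and $m=l$ gives Eq.~(5) of Ref.~\cite{wangsu}. Finally, set
\begin{equation}\label{eq:sums}
\bar\tau=\sum_{i,j}a_iw^\circ_{ij}\tau_{ij},\qquad
\bar\Upsilon=\sum_{i,j}a_iw^\circ_{ij}\Upsilon_{ij},\qquad
Z=\sum_iv_i.
\end{equation}

\begin{theorem}[the condition of Wang and Su]
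On every network, under PC, DB or BD updating and with average or accumulated payoffs, Eq.~(\ref{eq:tau}) has a unique solution, and
\begin{equation}\label{eq:main}
\rho_C=\frac1N+\frac{\delta c}{NZ}\big(r\bar\Upsilon-\bar\tau\big)+O(\delta^2).
\end{equation}
Hence cooperation is favored if $r\bar\Upsilon>\bar\tau$ and disfavored if $r\bar\Upsilon<\bar\tau$.
\end{theorem}

When $\bar\Upsilon>0$, the condition is $r>r^\star=\bar\tau/\bar\Upsilon$. When $\bar\Upsilon<0$, the inequality is reversed, as in Ref.~\cite{wangsu}. In the notation of that paper, $r^\star$ for average payoffs is $\tau^{(1)}/\Upsilon^{(1)}$ under PC, $\tau^{(2)}/\Upsilon^{(2)}$ under DB, and $\tilde\tau^{(1)}/\tilde\Upsilon^{(1)}$ under BD. The choice $a_i=k_i+1$ gives its three thresholds for accumulated payoffs.

\subsection*{Networks that support cooperation}
Wang and Su enumerated the networks with $3\leq N\leq8$ and found that only complete graphs lack a positive finite threshold. In their principal case, this holds for all $N$.

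\begin{proposition}
Consider PC updating with average payoffs. On every network that is not complete, $\bar\tau>0$ and $\bar\Upsilon>0$. Thus $0<r^\star<\infty$, and cooperation is favored for $r>r^\star$ and disfavored for $r<r^\star$. On a complete graph, cooperation is disfavored for every $r$.
\end{proposition}

Both statements are proved in Methods. The proof of the theorem does not use the proposition.

\section*{Discussion}
The proof is shortened in two places. First, Eq.~(\ref{eq:key}) takes the place of the analysis of the neutral process. The numbers $\tau_{ij}$ enter only through the equations that define them, so we never show that they are correlations, meeting times or sojourn times. No mutation process, ancestral walk or sum over time is introduced. Second, the exact identity in Eq.~(\ref{eq:drift}) puts the three update rules in one symmetric form. None of them has to be differentiated, and the six cases need no separate treatment afterwards.

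Several ingredients are known. The node weights are the usual reproductive values~\cite{antal2006,maciejewski2014}. For constant fitness under BD, Eq.~(\ref{eq:drift}) is the drift calculation of D\'iaz et al.~\cite{diaz2014}. That neutral copying does not raise the degree of a polynomial is a basic property of the voter model~\cite{liggett1985}. Braga et al.~\cite{braga2026} solve a perturbed backward equation by a polynomial ansatz, in the diffusion approximation for well-mixed populations. First-order formulas for arbitrary initial states appear in Refs.~\cite{chen2016,mcavoy2021}, and conditions for general additive payoffs in Ref.~\cite{mcavoy2020}. The closest work is Ref.~\cite{mcavoy2021}, whose scope is much wider than ours. On the quadratic polynomials that vanish at $\zero$ and $\one$, our substitution turns out to be a multiple of its sojourn functional for a uniformly placed mutant. Our argument can therefore be viewed as the adjoint of that one: we define the functional by substitution and apply it to the backward equation, so that its probabilistic meaning is never needed.

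The theorem is a first-order statement and does not decide the case $r\bar\Upsilon=\bar\tau$. The proposition relies on a sum of squares that is specific to PC with average payoffs. We make no general claim about the sign of $\bar\Upsilon$ in the other five cases.

\section*{Methods}

\subsection*{Proof of the condition for cooperation}

\paragraph{Step 1: The backward equation.}
Let $\x^{i\to j}$ be the state obtained from $\x$ when $j$ copies $i$. On functions of the state, the transition operator is $P_\delta=I+\kappa L_\delta$, where
\[
L_\delta g(\x)=\sum_{i,j}e_{ij}(\x)\big(g(\x^{i\to j})-g(\x)\big).
\]
Let $V$ be the space of functions that vanish at $\zero$ and $\one$. These two states are absorbing, so $L_\delta$ maps every function into $V$. The network is connected and $e_{ij}>0$ on its edges, so $\one$ is accessible from every state other than $\zero$. The finite chain is therefore absorbed almost surely, and $P_\delta^tg\to0$ as $t\to\infty$ for $g\in V$. If $g\in V$ and $L_\delta g=0$, then $g=P_\delta^tg$ for all $t$, so $g=0$. Hence the restriction of $L_\delta$ to $V$ has an inverse $L_\delta^{-1}$. Since matrix inversion is smooth, $L_\delta^{-1}=L_0^{-1}+O(\delta)$.

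Put $h(\x)=\sum_iv_ix_i$. Then $Z\rho_\delta-h\in V$, and $L_\delta\rho_\delta=0$ by conditioning on the first step. Therefore,
\begin{equation}\label{eq:backward}
Z\rho_\delta-h=-L_\delta^{-1}(L_\delta h).
\end{equation}

\paragraph{Step 2: The first-order term is quadratic.}
For each update rule,
\begin{equation}\label{eq:drift}
L_\delta h=\sum_{i,j}e_{ij}v_j(x_i-x_j)=\sum_{i,j}w_{ij}(x_i-x_j)F_i.
\end{equation}
For PC and BD, this holds term by term, because $e_{ij}v_j=w_{ij}F_i$. For DB, both sums equal $\sum_l(k_l/S_l)\sum_ik_{li}F_ix_i-\sum_jk_jx_j$. Since $w_{ij}=w_{ji}$, we may replace the last factor $F_i$ in Eq.~(\ref{eq:drift}) by $F_i-1=\delta f_i+O(\delta^2)$. As $w_{ij}=w^\circ_{ij}+O(\delta)$, this gives
\[
L_\delta h=\delta q+O(\delta^2),\qquad q=\sum_{i,j}w^\circ_{ij}(x_i-x_j)f_i\in V.
\]
Eq.~(\ref{eq:backward}) now becomes
\begin{equation}\label{eq:expansion}
Z\rho_\delta=h+\delta\psi+O(\delta^2),\qquad\psi=-L_0^{-1}q.
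\end{equation}

Let $\mathcal{P}$ be the span of the functions $x_ix_j$ with $i\leq j$, which include $x_ix_i=x_i$. They form a basis, as evaluation at states with one or two cooperators shows. The operator $L_0$ preserves $\mathcal{P}$, because
\begin{equation}\label{eq:neutral}
\begin{aligned}
L_0x_i&=\sum_le^\circ_{li}(x_l-x_i),\\
L_0(x_ix_j)&=\sum_le^\circ_{li}(x_lx_j-x_ix_j)+\sum_le^\circ_{lj}(x_ix_l-x_ix_j)\qquad(i\neq j).
\end{aligned}
\end{equation}
Thus $L_0$ maps $W=\mathcal{P}\cap V$ injectively into itself, and hence onto itself. Payoffs are linear in $\x$, so $q\in W$. It follows that $\psi\in W$.

\paragraph{Step 3: Substitution.}
Given a solution of Eq.~(\ref{eq:tau}), define a linear map $T:\mathcal{P}\to\mathbb{R}$ by
\[
T(x_ix_j)=-\tau_{ij}\qquad\text{for all }i,j.
\]
In particular, $T(x_i)=0$. We claim that
\begin{equation}\label{eq:key}
T(L_0g)=g(\one)-\sum_mg(\one_m)\qquad\text{for all }g\in\mathcal{P}.
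\end{equation}
For $g=x_i$, both sides are $0$. For $g=x_ix_j$ with $i\neq j$, Eq.~(\ref{eq:neutral}) shows that the claim is exactly Eq.~(\ref{eq:tau}). The claim follows by linearity.

Take $g=\psi$, for which $L_0\psi=-q$ and $\psi(\one)=0$. Since $T((x_i-x_j)x_l)=\tau_{jl}-\tau_{il}$, Eqs.~(\ref{eq:payoff}) and (\ref{eq:upsilon}) give
\begin{equation}\label{eq:evaluate}
\sum_m\psi(\one_m)=T(q)=c\sum_{i,j}a_iw^\circ_{ij}(r\Upsilon_{ij}-\tau_{ij})=c\,(r\bar\Upsilon-\bar\tau).
\end{equation}
Summing Eq.~(\ref{eq:expansion}) over the states $\one_m$, with $\sum_mh(\one_m)=Z$, yields Eq.~(\ref{eq:main}).

It remains to check that the square linear system in Eq.~(\ref{eq:tau}) is nonsingular. If $\tau$ solves it with right-hand side $0$, the associated map $T$ satisfies $T(L_0g)=0$ for all $g\in\mathcal{P}$. Then $T$ vanishes on $L_0W=W$, so $\tau_{ij}=T(x_i-x_ix_j)=0$. This completes the proof of the theorem.\qed

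\subsection*{Sign of the critical synergy factor}
Let $s\in W$ be nonnegative at every state, and put $g=-L_0^{-1}s\in W$. Then $g=P_0g+\kappa s\geq P_0g$. Iterating gives $g\geq P_0^tg\to0$, so $g\geq0$, and therefore $g\geq\kappa s$. By Eq.~(\ref{eq:key}),
\begin{equation}\label{eq:positive}
T(s)=\sum_mg(\one_m)\geq\kappa\sum_ms(\one_m).
\end{equation}
Taking $s=x_i-x_ix_j$ shows that $\tau_{ij}>0$ for $i\neq j$.

For PC with average payoffs, $a_iw^\circ_{ij}=k_{ij}$. Hence $\bar\tau>0$, and $\bar\Upsilon=T(s)$ with
\[
s(\x)=\sum_{i,j}k_{ij}(x_i-x_j)(Q^2\x)_i=\x^{\mathsf T}\Lambda Q^2\x\in W,
\]
where $\Lambda=\operatorname{diag}(k_i)-(k_{ij})$ is the graph Laplacian. Let $\Gamma=\operatorname{diag}(G_i)$. The matrix $\Gamma Q=I+(k_{ij})$ is symmetric and $\Lambda=\Gamma(I-Q)$, so $Q^{\mathsf T}\Lambda=\Gamma Q(I-Q)=\Lambda Q$. Consequently,
\begin{equation}\label{eq:squares}
s(\x)=(Q\x)^{\mathsf T}\Lambda(Q\x)=\frac12\sum_{i,j}k_{ij}\big((Q\x)_i-(Q\x)_j\big)^2\geq0.
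\end{equation}
Suppose that two distinct nodes $m$ and $l$ are not adjacent. The vector $Q\one_m$ is positive at $m$ and zero at $l$, so connectedness gives $s(\one_m)>0$. Eq.~(\ref{eq:positive}) then gives $\bar\Upsilon>0$. On a complete graph, all entries of $Q\x$ are equal, so $s=0$ and $r\bar\Upsilon-\bar\tau=-\bar\tau<0$. With the theorem, this proves the proposition.\qed

\section*{Supplementary Note 1: A check on the star graph}
Consider PC with average payoffs on a star with hub $H$ and $n\geq2$ leaves. For distinct leaves $i$ and $j$, Eq.~(\ref{eq:tau}) reads $\tau_{Hi}=1+\frac{n-1}{2n}\tau_{ij}$ and $\tau_{ij}=1+\tau_{Hi}$. Thus $\tau_{Hi}=(3n-1)/(n+1)$, $\tau_{ij}=4n/(n+1)$ and $\bar\tau=2n\tau_{Hi}$. Along the edge from leaf $i$ to the hub,
\[
(Q\x)_i-(Q\x)_H=\frac1{n+1}\Big(\frac{n-1}2(x_i+x_H)-\sum_{l\neq i,H}x_l\Big).
\]
Applying $T$ to Eq.~(\ref{eq:squares}) gives
\[
\bar\Upsilon=\frac{n(n-1)}{(n+1)^2}\Big(\frac{n-1}2\tau_{Hi}+\tau_{ij}\Big)=\frac{n(n-1)(3n+1)}{2(n+1)^2},
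\qquad
r^\star=\frac{4(3n-1)(n+1)}{(3n+1)(n-1)}.
\]
This agrees with the value in Ref.~\cite{wangsu} and tends to $4$ as $n\to\infty$.

\section*{Supplementary Note 2: Donation games and invasion by a defector}
Before Eq.~(\ref{eq:evaluate}), the proof uses only that payoffs are linear. For any $f_i=\sum_lM_{il}x_l$, it therefore gives
\[
\rho_C=\frac1N+\frac{\delta}{NZ}\sum_{i,j,l}w^\circ_{ij}M_{il}(\tau_{jl}-\tau_{il})+O(\delta^2).
\]
The donation game has $f_i=b\sum_lp_{il}x_l-cx_i$ for average payoffs, and $k_i$ times this for accumulated payoffs. These choices recover the donation-game conditions of Refs.~\cite{allen2017,wangsu} on the networks considered here.

One may also compare $\rho_C$ with the fixation probability of a uniformly placed defector, $\rho_D=1-N^{-1}\sum_m\rho_\delta(\one-\one_m)$. Every $g\in\mathcal{P}$ satisfies
\[
\sum_mg(\one-\one_m)=\sum_mg(\one_m)+(N-2)g(\one),
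\]
as one checks on $x_i$ and $x_ix_j$. Taking $g=(h+\delta\psi)/Z$ gives $\rho_C+\rho_D=2/N+O(\delta^2)$. The criteria $\rho_C>1/N$ and $\rho_C>\rho_D$ thus agree to first order in $\delta$.

\end{document}
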